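# The exact complexity of the hybrid projected Landweber algorithm for affine split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithms of Chuang and Du for the split equality problem accept a step size when it passes a local test, but their convergence theorems also impose a fixed upper bound on it. We ask how fast these algorithms can be when the test is the only restriction. For consistent problems with affine constraint sets and condition number $\kappa$, the optimal worst-case complexity of the hybrid projected Landweber algorithm has order $\kappa^{7/8}\log(1/\varepsilon)$, and the optimal residual has order $n^{-4/7}$. One adaptive rule attains both orders. The lower bounds hold for all step sizes passing the test, even those chosen with full knowledge of the problem. We also determine the exponent for every relaxation factor in $(0,2)$. In contrast, the worst-case gain over constant steps is at most logarithmic for polyhedral cones, and at most a constant factor for the hybrid alternating CQ-algorithm.

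**MSC:** 49M37; 65K15; 90C25

**Keywords:** split equality problem; projection and contraction method; long steps; iteration complexity

## 1 Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are closed convex sets, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators. The metric projection onto a closed convex set $X$ is written $P_X$. Moudafi's split equality problem [1] reads
$$\text{(SEP)}\quad \text{find } (x,y)\in C\times Q \text{ with } Ax=By.$$
We assume that its solution set $\Omega$ is nonempty, and put
$$S=C\times Q,\quad G(x,y)=Ax-By,\quad T=G^*G,\quad L=\|A\|^2+\|B\|^2>0.$$
For $\kappa\ge1$, we call the problem *$\kappa$-regular* (of condition number at most $\kappa$) if
$$\|Gz\|^2\ge (L/\kappa)\operatorname{dist}(z,\Omega)^2\quad\text{for all }z\in S.$$
Iterates are denoted by $z_n=(x_n,y_n)$, with $z_0\in S$, and $d_n=\operatorname{dist}(z_n,\Omega)$.

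Chuang and Du [2] added a correction step to two earlier methods. Their hybrid version of the projected Landweber algorithm of Byrne and Moudafi [3] computes
$$\text{(HPLA)}\quad w_n=P_S(z_n-\rho_nTz_n),\quad e_n=z_n-w_n,\quad D_n=e_n-\rho_nTe_n.$$
Their hybrid version of the alternating CQ-algorithm [1] computes
$$\text{(HACQA)}\quad\begin{cases}u_n=P_C(x_n-\rho_nA^*(Ax_n-By_n)),\\ v_n=P_Q(y_n+\rho_nB^*(Au_n-By_n)),\\ w_n=(u_n,v_n),\quad e_n=z_n-w_n,\quad D_n=e_n-\rho_nUe_n,\end{cases}$$
where $U(x,y)=(A^*(Ax-By),B^*By)$. Fix $\delta\in(0,1)$. In both methods, the step $\rho_n>0$ is *admissible* if
$$\|e_n-D_n\|\le\sqrt\delta\,\|e_n\|. \tag{1.1}$$
This is condition (2.1), respectively (2.34), of [2]. If $e_n=0$, then $z_n\in\Omega$ and the sequence stays there. Otherwise,
$$\alpha_n=\frac{\langle e_n,D_n\rangle}{\|D_n\|^2},\qquad z_{n+1}=P_S(z_n-\gamma\alpha_nD_n). \tag{1.2}$$
The algorithms of [2] have $\gamma=1$. We allow any fixed $\gamma\in(0,2)$, as is customary for the projection and contraction methods of Solodov and Tseng [4] and He [5], to which they belong.

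The theorems of [2] also require $\rho_n$ to stay below a fixed bound, which is at most $2/L$. Yet (1.1) involves only the direction $e_n$, so it may accept much longer steps, and no accepted step increases the distance to any solution. This suggests a question:

*How fast are the hybrid algorithms with the best step sizes that their own test admits?*

Suitable constant steps give $d_n\le\varepsilon d_0$ after $O(\kappa\log(1/\varepsilon))$ iterations, for $0<\varepsilon\le1/2$. For $\gamma=1$, we prove the following worst-case results.

- If $C$ and $Q$ are affine, the optimal complexity of (HPLA) has order exactly $\kappa^{7/8}\log(1/\varepsilon)$. Without regularity, its optimal residual has order exactly $n^{-4/7}$ (Theorems 2.1 and 2.2).
- For polyhedral cones, (HPLA) needs at least order $(\kappa/\log\kappa)\log(1/\varepsilon)$ iterations (Theorem 2.3).
- (HACQA) needs order $\kappa\log(1/\varepsilon)$ iterations, already for two lines in the plane (Theorem 2.4).

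For general $\gamma$, the exponent $7/8$ becomes
$$\beta=\frac{1+p}{2},\qquad\text{where}\quad p=\frac{\pi}{2\arccos(-\sqrt\gamma/2)}\in\Big(\frac23,1\Big). \tag{1.3}$$
Thus over-relaxation improves the exponent itself.

An $O(1/n)$ ergodic rate for projection and contraction methods was proved in [6]. Acceleration by step sizes alone goes back to Young [7] for quadratics. Altschuler and Parrilo [8] obtained it for general convex objectives, and Bok and Altschuler [9] for projected gradient descent. Those methods have neither the test nor the correction, and their exponents are smaller than $7/8$. Our subject is the limit of the hybrid algorithms, not of all solvers for (SEP).

The closest work is that of Wu, Zheng, Cai and Luo [10] on the extragradient method for unconstrained biaffine games. For predetermined steps, equal in prediction and correction, they obtain the rate $n^{-2/3}$ up to an arbitrarily small loss in the exponent. Power-law steps, a power-law spectral distribution for the lower bound, and the critical integral in Lemma 2.2(iii) for $\gamma=1$ all occur there. Here the admissible steps depend on the current iterate, and $\alpha_n$ makes the iteration nonlinear even for affine sets. We reach the critical exponent without loss, and each of our lower bounds uses a single problem against all admissible step sequences.

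## 2 Main results

The letters $c$ and $M$ denote positive constants that depend only on $\gamma$ and $\delta$ and may change from line to line. The first lemma is the usual contraction estimate; compare [2, (2.15)].

**Lemma 2.1** *Consider an admissible step of either algorithm with $e_n\ne0$, and put $\vartheta_n=\|e_n-D_n\|/\|e_n\|$. Then:*

(i) *$\alpha_n\ge1/2$ and $|\alpha_n-1|\le\vartheta_n/(1-\vartheta_n)$;*

(ii) *$\|z_{n+1}-\bar z\|^2\le\|z_n-\bar z\|^2-c\min\{\rho_n,1/L\}\|Gz_n\|^2$ for all $\bar z\in\Omega$.*

*Proof* We omit the index $n$. We have $\|D\|\ge(1-\vartheta)\|e\|$, $|\alpha-1|\le\|e-D\|/\|D\|$, and
$$2\langle e,D\rangle=\|D\|^2+\|e\|^2-\|e-D\|^2\ge\|D\|^2+(1-\delta)\|e\|^2.$$
This gives (i). In both algorithms, $D-\rho Tw$ is the difference between the point that was projected to obtain $w$ and $w$ itself. It is therefore normal to $S$ at $w$, and $\langle w-\bar z,D\rangle\ge\rho\|Gw\|^2$. Since $P_S$ is nonexpansive,
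$$\begin{aligned}\|z_{n+1}-\bar z\|^2&\le\|z-\bar z\|^2-\gamma(2-\gamma)\alpha\langle e,D\rangle-2\gamma\alpha\rho\|Gw\|^2\\&\le\|z-\bar z\|^2-c\big(\|e\|^2+\rho\|Gw\|^2\big).\end{aligned}$$
Now use $\|Gz\|^2\le2L\|e\|^2+2\|Gw\|^2$. □

**Remark 2.1** Since $\|T\|,\|U\|\le L$, the step $\rho_n=\sqrt\delta/L$ is always admissible. By (ii), it gives $d_n\le\exp(-cn/\kappa)d_0$ on every $\kappa$-regular problem.

For $t\ge0$ and $1/2\le\alpha\le3/2$, define
$$q(\alpha,t)=1-\gamma\alpha t(1-t),\qquad k(t)=\log q(1,t).$$
Then $q\ge1/4$, and $q(\alpha,t)\le1$ exactly when $t\le1$.

**Lemma 2.2** *For these $t$ and $\alpha$:*

(i) *$-\gamma t\le k(t)\le-\gamma t(1-t)$, $\ |k(t)-2\log(1+t)|\le M$, and $|k'(t)|\le M/(1+t)$;*

(ii) *$|\log q(\alpha,t)-k(t)|\le8|\alpha-1|\min\{t,1\}$ and $\log q(\alpha,t)\ge-6t$; if $\alpha\le1$, then $\log q(\alpha,t)\ge\alpha k(t)$;*

(iii) *$\int_0^\infty k(t)\,t^{-1-p}\,dt=0$.*

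*Proof* The first estimate in (i) follows from $\exp(-\gamma t)\le1-\gamma t+\gamma^2t^2/2\le q(1,t)$ and $\log q\le q-1$. The other two hold because $q(1,t)/(1+t)^2$ lies between two positive constants.

The quantity $|\partial_\alpha\log q|=\gamma t|1-t|/q$ is at most $8t$ for $t\le1$ and at most $2$ for $t\ge1$. With (i), this gives the first two estimates in (ii). The third is concavity of the logarithm.

For $|\arg\zeta|<\pi$,
$$\int_0^\infty\log(1+\zeta t)\,t^{-1-p}\,dt=\frac{\pi\zeta^p}{p\sin\pi p}.$$
Indeed, for $\zeta>0$ integration by parts reduces this to Euler's beta integral, and both sides are analytic in $\zeta$. Take $\zeta=\sqrt\gamma\exp(i\psi)$ with $\psi=\arccos(-\sqrt\gamma/2)$. Then $k(t)=2\operatorname{Re}\log(1+\zeta t)$, and $\operatorname{Re}\zeta^p=0$ by (1.3). □

### 2.1 Hybrid projected Landweber algorithm

We first construct a block of steps. Let $J_1,J_2$ be positive integers. For $R\ge1$, put
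$$N=\lfloor J_1R^p\rfloor,\qquad s_j=R(J_1/j)^{1/p}.$$
Let $r_1\le\dots\le r_m$ consist of $J_2N$ copies of $1/2$ and the numbers $s_j$ with $J_1<j\le N$. Note that $r_i\le R$.

**Lemma 2.3** *There are $J_1,J_2$ and $M_0\ge1$, depending only on $\gamma$, such that for all $R\ge1$ and $\lambda\in[0,1]$,*
$$m\le M_0R^p,\qquad\sum_{i=1}^m r_i\le M_0R,\qquad\sum_{i=1}^mk(r_i\lambda)\le-2\log(1+R\lambda).$$

*Proof* We may assume that $x=R\lambda>0$. Apply $\varphi(j)\le\int_{j-1}^j(\varphi+|\varphi'|)$ to $\varphi(s)=k(x(J_1/s)^{1/p})$ and change variables. This gives
$$\sum_{j>J_1}k(s_j\lambda)\le J_1\Phi(x)+\int_0^x|k'(t)|\,dt,\qquad \Phi(x)=px^p\int_0^xk(t)t^{-1-p}\,dt.$$
The continuous function $\Phi$ is negative on $(0,1]$, and $\Phi(x)/x\to-\gamma p/(1-p)$ as $x\to0$. Since $k$ increases on $[1,\infty)$, Lemma 2.2(iii) gives
$$\Phi(x)=-px^p\int_x^\infty k(t)t^{-1-p}\,dt\le-k(x)<0\qquad(x>1).$$
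By Lemma 2.2(i), it follows that $\Phi(x)\le-c\log(1+x)$ for all $x>0$, while $\int_0^x|k'|\le M\log(1+x)$. We can therefore fix $J_1$ so that
$$\sum_{j>J_1}k(s_j\lambda)\le-2\log(1+R\lambda). \tag{2.1}$$

Comparison with an integral gives $\sum_{j>l}s_j\le\frac p{1-p}\,ls_l$ for every integer $l\ge1$. Since $N\ge J_1R^p/2$, we have $s_N\le2^{1/p}<3$. Choose $J_2\ge12p/(1-p)$. Then
$$J_2Nk(\lambda/2)\le-\frac{\gamma\lambda J_2N}{4}\le-\gamma\lambda\sum_{j>N}s_j\le\sum_{j>N}k(s_j\lambda).$$
With (2.1), this proves the third assertion. The other two follow from $m\le(J_2+1)N$ and $\sum_{j>J_1}s_j\le\frac p{1-p}J_1R$. □

Fix these constants, and set $\eta=\min\{\sqrt\delta/2,\,1/(64M_0)\}$.

**Algorithm 2.1** Let $C$ and $Q$ be closed affine subspaces, and let $z$ be the current iterate.

*Step 1.* Compute $g=z-P_S(z-Tz/L)$. If $g=0$, then $z\in\Omega$; stop.

*Step 2.* Put $R=\sqrt L\,\|g\|/\|Gg\|$ and form $r_1\le\dots\le r_m$.

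*Step 3.* Perform $m$ iterations of (HPLA) with steps $\eta r_1/L,\dots,\eta r_m/L$, in this order. Return to Step 1.

The rule uses neither $\kappa$ nor a target accuracy. The index $n$ always counts individual iterations of (HPLA).

**Theorem 2.1** *Let $C$ and $Q$ be closed affine subspaces. Then every step of Algorithm 2.1 is admissible, $z_n\to P_\Omega z_0$ in norm, and*
$$\|Ax_n-By_n\|\le M\sqrt L\,d_0\,n^{-1/(2\beta)}\qquad(n\ge1). \tag{2.2}$$
*If the problem is $\kappa$-regular, then also*
$$d_n\le2\exp(-cn/\kappa^\beta)\,d_0\qquad(n\ge0). \tag{2.3}$$

*Proof* By scaling, assume that $L=1$. Let $\bar z=P_\Omega z_0$, $V=S-\bar z$, $K=P_VT|_V$ and $h_n=z_n-\bar z$. Then $K$ is self-adjoint, $0\le K\le I$, $\Omega=\bar z+\ker K$, and $h_0\perp\ker K$. We may assume that $h_0\ne0$. The iteration reads
$$e_n=\rho_nKh_n,\qquad h_{n+1}=h_n-\gamma\alpha_n\rho_nK(I-\rho_nK)h_n.$$
Hence $h_n\perp\ker K$ and $d_n=\|h_n\|$.

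For $h\in V$, let $\sigma_h$ be its spectral measure with respect to $K$, and put
$$E_j(h)=\langle h,K^jh\rangle=\int\lambda^j\,d\sigma_h.$$
A block starting at $\bar z+h$ has $g=Kh$ and $R^2=E_2(h)/E_3(h)\ge1$. Also $\|TKh\|^2\le\|GKh\|^2=E_3(h)$, so
$$\vartheta_n\le\rho_n\sqrt{E_3(h_n)/E_2(h_n)}. \tag{2.4}$$

*Admissibility.* Consider a block starting at $\bar z+h$. For any numbers $a_i$ with $|a_i-1|\le4\eta r_i/R$, set $F_j(\lambda)=\prod_{i\le j}q(a_i,\eta r_i\lambda)$. We claim that on $[0,1]$,
$$F_m(\lambda)\le\frac1{1+\eta R\lambda},\qquad \exp(-R\lambda/8)\le F_j(\lambda)\le1\quad(0\le j\le m). \tag{2.5}$$
Indeed, with $x=\eta R\lambda$, Lemmas 2.2(ii) and 2.3 give
$$\log F_m(\lambda)\le-2\log(1+x)+32\eta M_0\min\{x,1\}\le-\log(1+x)$$
and $\log F_j(\lambda)\ge-6\eta M_0R\lambda\ge-R\lambda/8$. Because the $r_i$ are nondecreasing, the factors that are at most $1$ come first. Thus $F_j\le\max\{1,F_m\}=1$, proving (2.5).

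Suppose now that the first $j<m$ steps of the block are admissible, and that their coefficients in (1.2), denoted by $a_1,\dots,a_j$, satisfy $|a_i-1|\le4\eta r_i/R$. Put $a_i=1$ for $i>j$. The current error is $h'=F_j(K)h$, so $E_3(h')\le E_3(h)$. The probability measure $\lambda^2d\sigma_h/E_2(h)$ has mean $R^{-2}$. By (2.5) and Jensen's inequality,
$$E_2(h')\ge\exp(-1/(4R))\,E_2(h)\ge E_2(h)/4.$$
By (2.4), the next step has $\vartheta\le2\eta r_{j+1}/R\le\min\{\sqrt\delta,1/2\}$. It is therefore admissible, and Lemma 2.1(i) gives $|\alpha-1|\le4\eta r_{j+1}/R$. By induction, all steps are admissible, and (2.5) holds with the actual coefficients.

*Progress in one block.* We have
$$\int_{\lambda<1/(2R^2)}\lambda^3\,d\sigma_h\le \frac{E_2(h)}{2R^2}=\frac{E_3(h)}2.$$
For $\lambda\ge1/(2R^2)$, (2.5) gives $F_m(\lambda)^2\le1-\eta/(4R)$. Hence the error $h^+$ at the end of the block satisfies
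$$E_3(h^+)\le\Big(1-\frac\eta{8R}\Big)E_3(h). \tag{2.6}$$
By homogeneity, assume that $\|h_0\|=1$, and define $Y(h)=E_3(h)^{-\beta/3}$. Along the sequence, Hölder's inequality gives $E_2\le E_0^{1/3}E_3^{2/3}\le E_3^{2/3}$. Thus $Y(h)\ge R^{2\beta}=R^{1+p}$. By (2.6) and $m\le M_0R^p$,
$$Y(h^+)-Y(h)\ge cY(h)/R\ge cR^p\ge cm/M_0.$$

*The residual.* If a block of length $m$ starts at index $n'$, summing over the earlier blocks gives $Y(h_{n'})\ge cn'$. Also $Y(h_{n'})\ge R^p\ge m/M_0$. So (2.5) yields $Y(h_n)\ge Y(h_{n'})\ge cn$ for $n'\le n\le n'+m$. Consequently,
$$\|Gz_n\|^2=E_1(h_n)\le E_0(h_n)^{2/3}E_3(h_n)^{1/3}\le Mn^{-1/\beta},$$
which is (2.2). For every $s>0$, (2.5) also gives $\|h_n\|^2\le\sigma_{h_0}([0,s])+E_1(h_n)/s$. Since $\sigma_{h_0}(\{0\})=0$, we obtain $h_n\to0$.

*The regular case.* Regularity at the point $\bar z+Kh$ gives $R^2\le\kappa$, so every block has length at most $M_0\kappa^{p/2}\le M_0\kappa^\beta$. We may apply (2.2) from the start $n'$ of any block, obtaining
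$$d_n^2\le M\kappa(n-n')^{-1/\beta}d_{n'}^2\qquad(n>n').$$
Thus, within $M\kappa^\beta$ iterations after $n'$, another block starts at distance at most $d_{n'}/2$ from $\Omega$. Since $d_n$ is nonincreasing, (2.3) follows. □

For the lower bounds we use the following *model problems*. Let $\kappa\ge8$ and $\mu=2/\kappa$. Let $X\subset\mathbb R^s$ be a closed convex cone, and let $\Lambda$ be a diagonal matrix with diagonal entries in $[\mu,1/4]$. Take $H_1=\mathbb R^s\times\mathbb R^s$, $H_2=H_3=\mathbb R^s$, and
$$W\xi=\big((I-\Lambda)^{1/2}\xi,\Lambda^{1/2}\xi\big),\quad C=WX,\quad Q=\{0\},\quad A(x',x'')=x'',$$
with either $B=I$ or $B=0$. Then $L\in\{1,2\}$, $GG^*=LI$, $\Omega=\{0\}$, and the problem is $\kappa$-regular.

The isometry $\iota\xi=(W\xi,0)$ satisfies $P_S=\iota P_X\iota^*$ and $\iota^*T\iota=\Lambda$. Writing $z_n=\iota\xi_n$, we have $d_n=\|\xi_n\|$, and (HPLA) becomes
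$$\hat e_n=\xi_n-P_X(\xi_n-\rho_n\Lambda\xi_n),\qquad\xi_{n+1}=P_X\big(\xi_n-\gamma\alpha_n(I-\rho_n\Lambda)\hat e_n\big). \tag{2.7}$$

**Lemma 2.4** *In a model problem, every admissible step of (HPLA) with $e_n\ne0$ satisfies*
$$(\rho_n,\alpha_n)\in\Gamma:=\big([0,1]\times[\tfrac12,\tfrac32]\big)\cup\big([1,\mu^{-1/2}]\times[\tfrac12,1]\big).$$

*Proof* Let $\bar\lambda=\langle e_n,Te_n\rangle/\|e_n\|^2\in[\mu,1/4]$. Since $T^2=LT$, the test says that $L\rho_n^2\bar\lambda\le\delta$. Hence $\rho_n\le\mu^{-1/2}$. Moreover,
$$\alpha_n=\frac{1-\rho_n\bar\lambda}{1-2\rho_n\bar\lambda+L\rho_n^2\bar\lambda}.$$
This is at most $1$ if $\rho_n\ge1$, and at most $(1-\rho_n\bar\lambda)/(1-2\rho_n\bar\lambda)\le3/2$ if $\rho_n\le1$. Lemma 2.1(i) gives $\alpha_n\ge1/2$. □

**Lemma 2.5** *Let $f:\Gamma\times[\mu,1/4]\to(0,\infty)$ be continuous. Let $\nu$ be a positive measure on $[\mu,1/4]$ of finite total mass $|\nu|>0$. Suppose that $M_1\ge0$ and $\int\log f(\rho,\alpha,\lambda)\,d\nu(\lambda)\ge-M_1$ on $\Gamma$. Then there are finitely many $\lambda_i\in\operatorname{supp}\nu$ and weights $\pi_i>0$ with sum $1$ such that*
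$$\Big(\sum_i\pi_i\prod_{j=0}^{n-1}f(\rho_j,\alpha_j,\lambda_i)^2\Big)^{1/2}\ge\exp\Big(-\frac{(M_1+1)n}{|\nu|}\Big)$$
*for all $n$ and all sequences $(\rho_j,\alpha_j)$ in $\Gamma$.*

*Proof* The function $\log f$ is uniformly continuous. A sufficiently fine discretization of $\nu/|\nu|$ therefore satisfies $\sum_i\pi_i\log f(\rho,\alpha,\lambda_i)\ge-(M_1+1)/|\nu|$ on all of $\Gamma$. Sum over $j$ and use the weighted arithmetic-geometric mean inequality. □

**Theorem 2.2** *For every $\kappa\ge8$, there are a finite-dimensional $\kappa$-regular problem, with $C$ a linear subspace and $Q=\{0\}$, and a point $z_0\in S\setminus\Omega$ such that every admissible run of (HPLA) from $z_0$ satisfies*
$$d_n\ge\exp(-Mn/\kappa^\beta)\,d_0\qquad(n\ge0).$$
*One may take $B=I$ or $B=0$. In particular, for each $n\ge1$, the problem with $\kappa=8n^{1/\beta}$ forces*
$$\min_{0\le j\le n}\|Ax_j-By_j\|\ge c\sqrt L\,d_0\,n^{-1/(2\beta)}.$$

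*Proof* Put $a=\sqrt\mu/2\in[\mu,1/4]$. Let $\nu$ consist of the density $\lambda^{-1-p}$ on $[a,1/4]$, an atom of mass $\int_{1/4}^\infty\lambda^{-1-p}d\lambda$ at $1/4$, and an atom at $\mu$ of mass
$$m_0=\frac{a^{1-p}}{2(1-p)\mu}.$$
Then $|\nu|\ge m_0\ge c\kappa^\beta$ and $\int\lambda\,d\nu\le M$. We claim that
$$\int\log q(\alpha,\rho\lambda)\,d\nu(\lambda)\ge-M\qquad\text{for }(\rho,\alpha)\in\Gamma. \tag{2.8}$$
For $\rho\le1$, this follows from $\log q(\alpha,t)\ge-6t$. For $1<\rho\le\mu^{-1/2}$ we have $\alpha\le1$, so Lemma 2.2(ii) reduces the claim to $\alpha=1$. By Lemma 2.2(iii),
$$\int k(\rho\lambda)\,d\nu=\Big[m_0k(\rho\mu)-\int_0^ak(\rho\lambda)\frac{d\lambda}{\lambda^{1+p}}\Big]+\int_{1/4}^\infty\big(k(\rho/4)-k(\rho\lambda)\big)\frac{d\lambda}{\lambda^{1+p}}.$$
Since $\rho a\le1/2$, we have $k(\rho\lambda)\le-\gamma\rho\lambda/2$ on $[0,a]$. The bracket is thus at least
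$$-\gamma\rho\mu m_0+\frac{\gamma\rho a^{1-p}}{2(1-p)}=0.$$
For $\lambda\ge1/4$, Lemma 2.2(i) gives $k(\rho\lambda)-k(\rho/4)\le2\log(4\lambda)+M$. So the last integral is at least $-M$, which proves (2.8).

Apply Lemma 2.5 with $f=q(\alpha,\rho\lambda)$. Take the model problem with $X=\mathbb R^s$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\xi_0=(\sqrt{\pi_i})_i$. By (2.7), $\xi_{n+1}=q(\alpha_n,\rho_n\Lambda)\xi_n$. Lemmas 2.4 and 2.5 give the bound for $d_n$. The residual bound follows from $\|Gz_j\|\ge\sqrt{L/\kappa}\,d_j$. □

**Remark 2.2** Steps outside the range of [2] are essential in Theorem 2.1. In the model with $X=\mathbb R$ and $\Lambda=\mu$, admissible steps $\rho_n\le2/L$ give $d_n\ge\exp(-24n/\kappa)d_0$, by Lemma 2.2(ii).

The assumption that the sets are affine is also essential.

**Theorem 2.3** *For every sufficiently large $\kappa$, there are a finite-dimensional $\kappa$-regular problem, with $C$ a polyhedral cone and $Q=\{0\}$, and a point $z_0\in S\setminus\Omega$ such that every admissible run of (HPLA) from $z_0$ satisfies*
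$$d_n\ge\exp\big(-Mn(\log\kappa)^\gamma/\kappa\big)\,d_0\qquad(n\ge0).$$
*One may take $B=I$ or $B=0$.*

*Proof* Put $\omega=\gamma/64$ and $\lambda_*=\omega\exp(-1)$, and assume that $\mu\le\lambda_*$. We use a model in which $X$ is a product of half-planes $\{(a,b):b\le a\}$. On the $i$th factor, $\Lambda=\operatorname{diag}(\lambda_i,1/4)$ with $\lambda_i\in[\mu,\lambda_*]$. Writing $t=\rho\lambda$, define the continuous function
$$f(\rho,\alpha,\lambda)=\begin{cases}q(\alpha,t),&t\le1,\\ \max\{1,\omega\rho(t-1)\},&t>1.\end{cases}$$

*One factor.* We show that (2.7) preserves $0\le b\le a$ and gives $a^+\ge f(\rho,\alpha,\lambda)a$. Let $\tau=\rho/4\ge t$. Then
$$\hat e=(ta-\chi,\ \tau b+\chi),\qquad\chi=\tfrac12\max\{0,(t-1)a-(\tau-1)b\}.$$
The point to be projected in the correction step is
$$a'=a+\gamma\alpha(t-1)(ta-\chi),\qquad b'=b+\gamma\alpha(\tau-1)(\tau b+\chi).$$
If $t\le1$, then $\chi=0$, $a'=q(\alpha,t)a$ and $b'=q(\alpha,\tau)b$. If $t>1$, then $\rho>8$, so $\tau-1\ge\rho/8$. Also $\chi\le(t-1)a/2\le\tau b+\chi$, and therefore $a'\ge a$ and $b'\ge2\omega\rho(t-1)a$. In both cases $a',b'\ge0$. The projection has $a^+=\max\{a',(a'+b')/2\}$ and $0\le b^+\le a^+$, as required.

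*Averaging.* Let $\ell(\lambda)=\log(\omega/\lambda)$. Let $\nu$ consist of the density $\lambda^{-2}\ell(\lambda)^{-1-\gamma}$ on $[\mu,\lambda_*]$ and an atom of mass $1/(\gamma\mu\ell(\mu)^\gamma)$ at $\mu$. Then $|\nu|\ge c\kappa/(\log\kappa)^\gamma$, and
$$\int_{[\mu,r]}\lambda\,d\nu=\frac{\ell(r)^{-\gamma}}\gamma\qquad(\mu\le r\le\lambda_*). \tag{2.9}$$
Let $(\rho,\alpha)\in\Gamma$. If $\rho\le1/\lambda_*$, then $\int\log f\,d\nu\ge-6/(\gamma\lambda_*)$.

Otherwise $\alpha\le1$ and $l:=\log(\omega\rho)\ge1$. On $[\mu,1/\rho]$ we have $\log f\ge-\gamma\rho\lambda$, so by (2.9) this interval contributes at least $-\rho l^{-\gamma}$. On $(1/\rho,\lambda_*]$ we have $\log f\ge0$ and $\ell(\lambda)\le l$, so this interval contributes at least
$$\rho l^{-1-\gamma}\int_1^{\rho\lambda_*}\log\big(\omega\rho(t-1)\big)\frac{dt}{t^2}.$$
Over $(1,\infty)$ the last integral equals $l$, because $\int_1^\infty t^{-2}\log(t-1)\,dt=0$. The omitted tail is at most
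$$\int_{\rho\lambda_*}^\infty\log(\omega\rho t)\frac{dt}{t^2}=\frac{2l}{\rho\lambda_*}.$$
Adding the two contributions gives $\int\log f\,d\nu\ge-2/\lambda_*$.

Choose $\lambda_i,\pi_i$ by Lemma 2.5, and start the $i$th factor at $(\sqrt{\pi_i},0)$. The estimate for one factor and Lemma 2.4 complete the proof. □

**Remark 2.3** By Theorem 2.3 and Remark 2.1, the optimal exponent of $\kappa$ for general closed convex sets is $1$. We do not know whether the logarithmic gain left open by Theorem 2.3 can be attained.

### 2.2 Hybrid alternating CQ-algorithm

**Theorem 2.4** *For every sufficiently large $\kappa$, there are a $\kappa$-regular problem, with $A=B=I$ and $C,Q$ lines in $\mathbb R^2$, and a point $z_0\in S\setminus\Omega$ such that every admissible run of (HACQA) from $z_0$ satisfies*
$$d_n\ge\exp(-Mn/\kappa)\,d_0\qquad(n\ge0).$$

*Proof* Let $\mu=2/\kappa\le1$. Let $C=\mathbb Ra$ and $Q=\mathbb Rb$, where $a,b$ are unit vectors with $\langle a,b\rangle=1-\mu$. The operator $P_ST|_S$ has eigenvalues $\mu$ and $2-\mu$, so $\Omega=\{0\}$ and the problem is $\kappa$-regular. Take $z_0=(a,b)/\sqrt2$, a unit eigenvector for $\mu$, and put $s_n=\langle z_n,z_0\rangle$.

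Here $U(x,y)=(x-y,y)$ and $\|U^{-1}\|\le2$, so (1.1) forces $\rho_n\le2$. In particular, $\|w_n\|\le M\|z_n\|$.

We prove by induction that $0<\|z_n\|\le2s_n$. Since $D_n-\rho_nTw_n\perp S$ and $\alpha_n\le1/(1-\sqrt\delta)$, the induction hypothesis gives
$$s_{n+1}=s_n-\gamma\alpha_n\rho_n\mu\langle w_n,z_0\rangle\ge(1-M_2\mu\rho_n)s_n \tag{2.10}$$
with a constant $M_2$. Also $\|Gz_n\|^2\ge\|z_n\|^2-s_n^2$. By Lemma 2.1(ii), there is a constant $c_2\in(0,1/2]$ such that
$$\|z_{n+1}\|^2\le(1-c_2\rho_n)\|z_n\|^2+c_2\rho_ns_n^2\le(4-3c_2\rho_n)s_n^2.$$
Suppose that $8M_2\mu\le3c_2$. Then (2.10) gives $s_{n+1}>0$ and
$$4s_{n+1}^2\ge(4-8M_2\mu\rho_n)s_n^2\ge\|z_{n+1}\|^2.$$
This closes the induction. Hence $d_n\ge s_n\ge(1-2M_2\mu)^n\ge\exp(-Mn/\kappa)$. □

## 3 Applications of the split equality problem

In this section $\gamma=1$, as in [2].

### 3.1 The split feasibility problem

The problem of Censor and Elfving [11] is
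$$\text{(SFP)}\quad\text{find }x\in C\text{ with }Ax\in Q.$$
It is the case $B=I$ of (SEP).

**Theorem 3.1** *Suppose that $C$ and $Q$ are closed affine subspaces and (SFP) has a solution. Then the sequence $x_n$ of Algorithm 2.1 converges in norm to a solution, and*
$$\operatorname{dist}(Ax_n,Q)\le M\sqrt{1+\|A\|^2}\;d_0\,n^{-4/7}\qquad(n\ge1).$$
*No admissible step rule for (HPLA) has a better worst-case order on this class.*

*Proof* Since $y_n\in Q$, we have $\operatorname{dist}(Ax_n,Q)\le\|Ax_n-y_n\|$, with equality if $Q=\{0\}$. Apply Theorems 2.1 and 2.2 with $B=I$. □

The method proposed for (SFP) in [2, Algorithm 3.1] is (HACQA) with $B=I$. By Theorem 2.4, admissible steps cannot improve its worst-case dependence on $\kappa$.

### 3.2 Linear inverse problem

For $A\neq0$ and a given vector $b$, consider
$$\text{(IV)}\quad\text{find }x\in C\text{ with }Ax=b.$$
After translation by a solution, [2, Algorithm 3.2] is (HPLA) with $B=0$ and $Q=\{0\}$. Algorithm 2.1 then uses
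$$g=x-P_C\big(x-\|A\|^{-2}A^*(Ax-b)\big),\qquad R=\frac{\|A\|\,\|g\|}{\|Ag\|},$$
so no solution needs to be known. Theorems 2.1 and 2.2 with $B=0$ give the following.

**Theorem 3.2** *Suppose that $C$ is a closed affine subspace and (IV) has a solution. With these steps, $x_n$ converges in norm to the solution $\bar x$ nearest to $x_0\in C$, and*
$$\|Ax_n-b\|\le M\|A\|\,\|x_0-\bar x\|\,n^{-4/7}\qquad(n\ge1).$$
*No admissible step rule for this algorithm has a better worst-case order on this class.*

## 4 Numerical values of the exponents

Table 1 evaluates (1.3). For affine sets, the optimal complexity of (HPLA) has order $\kappa^\beta\log(1/\varepsilon)$, and the optimal residual has order $n^{-1/(2\beta)}$. We have not optimized the constants, and the table makes no claim about running times.

**Table 1** Optimal exponents for affine constraint sets

| $\gamma$ | $p$ | $\beta$ | $1/(2\beta)$ |
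|---|---|---|---|
| $0.5$ | $0.813$ | $0.906$ | $0.552$ |
| $1$ | $3/4$ | $7/8$ | $4/7$ |
| $1.5$ | $0.704$ | $0.852$ | $0.587$ |
| $1.9$ | $0.674$ | $0.837$ | $0.597$ |
| limit $\gamma\uparrow2$ | $2/3$ | $5/6$ | $3/5$ |
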